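# Limits of Learning Linear Dynamics from Arbitrary Inputs and Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to one experiment can be trusted only where all equally well-fitting models agree with it. For linear time-invariant (LTI) systems, Ulusarslan, Kilbertus and Schneider showed that these models form an explicit affine space, provided that the whole state is measured and the trajectory is informative. We remove both hypotheses. For any square-integrable input and any linear sensor, we parametrize all systems consistent with the data, list the irreducible components of this set by explicit inequalities, and compute the dimension of each. Neither controllability nor observability is assumed. For each individual system and initial state, we also find the least order of persistent excitation that guarantees that one input reveals as much as all inputs together.

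## 1 Introduction

Scientific conclusions are often drawn from a differential equation fitted to a single recording. Usually only some variables are recorded, and the input is a step, a ramp, or whatever signal was available. To interpret such a fit, one needs to know which other systems would have produced the same recording.

Persistent excitation (PE) is the classical guarantee of uniqueness for controllable systems [2, 3]. Ulusarslan et al. [1, Theorem 3.7] drop controllability. They prove that an informative, fully measured trajectory determines the dynamics on a *visible subspace* of dimension $k$, and leaves an affine space of dimension $n(n-k)$ undetermined. For partial measurements in discrete time, Camlibel and Rapisarda [5] decide when a minimal system is unique up to isomorphism. These results do not give the size or shape of the ambiguity when hidden states and weak excitation occur together.

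We show that both are governed by $p+m$ indices of the data, one for each sensor and input channel. Our contributions are (i) a parametrization of the consistent set for every input and sensor, with all its irreducible components and their dimensions, (ii) a description of the trajectories on which all consistent systems agree, together with an exact condition for one experiment to reach the limit of the design, and (iii) the optimal PE order for each system. Under the hypotheses of [1] there is a single component, and we recover their theorem. In general the number of components can be $e^{\Theta(\sqrt n)}$.

## 2 Problem Statement

**Problem Setting.** Consider
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,\qquad y=Cx,$$
with $u\in L^2([0,T],\mathbb R^m)$ and $m\ge1$. The sensor $C\in\mathbb R^{p\times n}$ is known. After redundant rows are deleted, it has rank $p\ge 1$. We observe $w=(y,u)$. Since $x_0$ is only partly measured, the unknown is the triple $\theta=(A,B,x_0)$.

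Following the terminology of [1], the *experiment-consistent set* $[\theta]_e$ consists of the triples $\tilde\theta=(\tilde A,\tilde B,\tilde x_0)$ of the same size that produce $y$ from $u$. The *design-consistent set* $[\theta]_{\mathcal E}$ is the intersection of these sets over all inputs. Both are invariant under changes of hidden coordinates,
$$\tilde\theta\mapsto(S\tilde AS^{-1},S\tilde B,S\tilde x_0),\qquad S\in\mathcal G:=\{S\in GL_n:CS=C\}.$$
We call $\theta$ *fully identifiable* if $[\theta]_e$ is one $\mathcal G$-orbit. If $C=I$, then $\tilde x_0=x_0$ and $\mathcal G$ is trivial, so these are the notions of [1].

Let $\mathcal O_d=\mathcal O_d(\tilde A)$ be the span of the rows of $C,C\tilde A,\dots,C\tilde A^{d-1}$, with $\mathcal O_0=0$. The increments of $\dim\mathcal O_d$ are nonincreasing. Hence there are unique observability indices $1\le\nu_1\le\dots\le\nu_p$ with
$$\dim\mathcal O_d=\sum_i\min(\nu_i,d).$$
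We call $\nu$ the *type* of $\tilde\theta$, write $|\nu|=\sum_i\nu_i$, and let $\Sigma_\nu$ be the set of consistent systems of type $\nu$.

**Objective.** We want to describe $[\theta]_e$ from $w$ alone. It will turn out to be a real algebraic set, so its natural building blocks are its irreducible components. Topological terms refer to the Zariski topology on real points. Derivatives $D=d/dt$ are taken as distributions on $(0,T)$, and $(a)_+=\max(a,0)$.

**Definition 2.1 (Persistent Excitation).** The input is PE of order $r$ if no nonzero polynomial row $b(s)$ of degree less than $r$ satisfies $b(D)u=0$.

For sufficiently smooth inputs, this is the definition used in [1, 3].

**Extension to a Known Initial State.** Suppose that $x_0$ is known and $Cx_0\ne0$. Choose a row $\eta$ with $\eta Cx_0=1$. For $v\in\ker C$, the matrix $I+v\eta C\in\mathcal G$ sends $x_0$ to $x_0+v$ and has inverse $I-v\eta C$. Thus $[\theta]_e$ is isomorphic to the product of $\ker C$ with its slice $\tilde x_0=x_0$. The slice has the same list of components, with each dimension lowered by $n-p$.

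## 3 Theoretical Analysis

The analysis has three steps. First, we extract indices from the data and use them to construct every consistent system. Second, we decide when one experiment reaches the design limit. Third, we determine which of the constructed families are components. All proofs are in Appendix A.

**The Indices of an Experiment.** Below, the span of vector signals means the span of their scalar components. Set $U_0=Z_0=0$ and, for $d\ge1$,
$$U_d=\operatorname{span}\{u,\dots,u^{(d-1)}\},\quad Y_d=\operatorname{span}\{y,\dots,y^{(d-1)}\}+U_{d-1},\quad Z_d=Y_d+U_d.$$
Differentiation maps $Y_d/Z_{d-1}$ onto $Y_{d+1}/Z_d$, and $Z_d/Y_d$ onto $Z_{d+1}/Y_{d+1}$. The dimensions of these quotients are therefore nonincreasing.

**Definition 3.1 (Data indices).** The *output indices* $0\le\alpha_1\le\dots\le\alpha_p$ and the *input indices* $1\le\beta_1\le\dots\le\beta_m\le\infty$ are defined by
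$$\#\{i:\alpha_i\ge d\}=\dim Y_d/Z_{d-1},\qquad \#\{j:\beta_j>d\}=\dim Z_d/Y_d\qquad(d\ge1).$$
Let $\gamma=(\alpha,\beta)$ be the combined list. A type $\nu$ is *admissible* if $\nu_i\ge\alpha_i$ for all $i$ and $|\nu|\le n$.

If $\tilde x$ is the state trajectory of any realization of $w$, differentiating $y=C\tilde x$ gives
$$Y_d=\mathcal O_d\tilde x+U_{d-1},\qquad Z_d=\mathcal O_d\tilde x+U_d.\tag{1}$$
So $\mathcal O_d/\mathcal O_{d-1}$ maps onto $Y_d/Z_{d-1}$, and every consistent system has admissible type. In particular, the $\alpha_i$ are finite. The largest entry of any admissible type is
$$\ell=n-\sum_{i<p}\max(\alpha_i,1).$$

For a pair $r=(a,b)\in\mathbb R[s]^{1\times p}\times\mathbb R[s]^{1\times m}$, write $r[w]=a(D)y-b(D)u$. Define
$$\mathcal P_d=\{(a,b):\deg a\le d,\ \deg b\le d-1\},\qquad \mathcal N_d=\{r\in\mathcal P_d:r[w]=0\}.$$
A negative degree bound means that the polynomial is zero. The leading coefficient of $r\in\mathcal P_d$ is $\operatorname{lc}_d(r)=(a_d,b_{d-1})$, where subscripts denote coefficients. The next lemma is Forney's minimal basis construction [6] in our grading.

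**Lemma 3.2 (Basis of relations).** There are $g_j\in\mathcal N_{\gamma_j}$, one for each finite $\gamma_j$, whose leading coefficients are linearly independent. Every $r\in\mathcal N_d$ is uniquely of the form $\sum_jf_jg_j$ with $f_j\in\mathbb R[s]$ and $\deg f_j\le d-\gamma_j$.

Relations are turned into systems by the classical observer form [7, 16]. Let $\mathcal R_\nu$ be the set of tuples $R=(r_1,\dots,r_p)$, with $r_i=(a_i,b_i)\in\mathcal N_{\nu_i}$, for which the matrix $H$ with rows $a_{i,\nu_i}$ is invertible. With $z_{i,0}=0$, the equations
$$\dot z_{i,l}=z_{i,l-1}-a_{i,l-1}y+b_{i,l-1}u\quad(1\le l\le\nu_i),\qquad y=H^{-1}(z_{i,\nu_i})_{i=1}^p\tag{2}$$
define a system $(A_R,B_R,C_R)$ of order $|\nu|$. Its state $z_R$ along the data is
$$z_{i,l}=[s^{-l}r_i]_+[w],\tag{3}$$
where $[\cdot]_+$ deletes negative powers of $s$.

**Lemma 3.3 (Block form).** The set $\Sigma_\nu$ is nonempty exactly when $\nu$ is admissible. It consists of the triples
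$$\tilde A=S\begin{bmatrix}A_R&0\\ \Theta&\Psi\end{bmatrix}S^{-1},\qquad \tilde B=S\begin{bmatrix}B_R\\ B'\end{bmatrix},\qquad \tilde x_0=S\begin{bmatrix}z_R(0)\\ z'_0\end{bmatrix},\tag{4}$$
where $R\in\mathcal R_\nu$, the matrix $S$ is invertible with $CS=[C_R\ \ 0]$, and $\Theta,\Psi,B',z_0'$ are arbitrary.

**From One Experiment to the Design Limit.** Only relations of degree at most $\ell$ enter (4). This suggests the following condition.

**Definition 3.4 (Informative experiment).** The experiment is *informative* if $\beta_1>\ell$, that is, if the components of $u^{(\ell-1)}$ are linearly independent modulo $Y_\ell$.

Let $V$ be the visible subspace of [1], the smallest $A$-invariant subspace containing $x_0$ and $\operatorname{Im}B$. For $C=I$ we have $\ell=1$, and the definition says that the Gramian of $(x,u)$ has range $X\times\mathbb R^m$, where $X=\operatorname{span}_t x(t)$. Such an $X$ contains $x_0$ and $AX+\operatorname{Im}B$, so it equals $V$. Definition 3.4 then agrees with the Gramian condition of [1].

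**Theorem 3.5 (The bridge and its converse).** The following are equivalent:

(a) the experiment is informative;

(b) $[\theta]_e=[\theta]_{\mathcal E}$;

(c) $C\tilde B=CB$ for every $\tilde\theta\in[\theta]_e$.

An experiment that misses the design limit thus fails to determine even the first Markov parameter.

To find the excitation required, restrict the system to $V$ and factor out the unobservable subspace. This gives a system $(\bar A,\bar B,\bar C,\bar x_0)$ of some order $k$ with the same outputs. The pair $(\bar C,\bar A)$ is observable and $(\bar A,[\bar B\ \bar x_0])$ is controllable. Let $\bar\alpha_1\le\dots\le\bar\alpha_p$ be its observability indices, with zeros allowed, and let $\kappa\le k$ be the degree of the minimal polynomial of $\bar A$. Put
$$h=n-\sum_i\max(\bar\alpha_i,1),\qquad L=h+\max(\bar\alpha_p,1).$$

**Theorem 3.6 (Exact excitation order).** Fix $\theta$ and $C$. Every input that is PE of order $\kappa+L$ is informative and has $\alpha=\bar\alpha$. If $m=L=1$ and $\bar x_0=0$, every nonzero input is informative. In all other cases, some smooth input that is PE of order $\kappa+L-1$ is not informative.

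For $C=I$ the order is $\kappa+1$, compared with $k+1$ in [1]. The lower bound holds for the given system and the given initial state.

**Experiment-Conditional Identifiability.** Some of the families $\Sigma_\nu$ are only limits of others. To detect this, take a consistent system with trajectory $\tilde x$ and put
$$X_d=\{c\in\mathbb R^{1\times n}:c\tilde x\in Y_d\}.$$
By (1), $\mathcal O_d\subseteq X_d$. An element of $X_d\setminus\mathcal O_d$ is a state coordinate that can be computed from low-order derivatives on this particular trajectory, but not on all trajectories. Call a system of type $\nu$ *rigid* if $X_{\nu_i+1}=\mathcal O_{\nu_i+1}$ for every $i$.

**Lemma 3.7 (Rigidity).** The set $[\theta]_e$ is algebraic. A point of $\Sigma_\nu$ has a neighborhood in $[\theta]_e$ contained in $\Sigma_\nu$ if and only if it is rigid.

Whether a rigid point exists is a rank question for block Toeplitz matrices. Solving it gives part (iii) of our main result.

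**Theorem 3.8 (Experiment-conditional identifiability for any input and sensor).** Let $\theta$, $C$ and $u\in L^2$ be arbitrary.

**(i) Identifiable subsystem.** A pair $w'=(y',u')\in C^0\times L^2$ is a trajectory of every consistent $(\tilde A,\tilde B,C)$, each started from a suitable state, if and only if $g_j[w']=0$ whenever $\gamma_j\le\ell$.

**(ii) The experiment-consistent set.** The set $[\theta]_e$ is the disjoint union of the families (4) over the admissible types. Each $\Sigma_\nu$ is irreducible, of dimension
$$\Delta(\nu)=n(n-p)+(m+1)(n-|\nu|)+\sum_{i,j}(\nu_i-\gamma_j+1)_+-\sum_{i,i'}(\nu_i-\nu_{i'}+1)_+.\tag{5}$$

**(iii) Irreducible components.** The map $\nu\mapsto\overline{\Sigma_\nu}$ is a bijection from the admissible types satisfying
$$\sum_{l:\ \nu_l\le\nu_{i'}}(\nu_l-\nu_i-1)_+\ \le\sum_{j:\ \gamma_j\le\nu_{i'}}(\gamma_j-\nu_i-1)_+\qquad(1\le i,i'\le p)\tag{6}$$
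onto the irreducible components of $[\theta]_e$.

**(iv) Full identifiability.** The system is fully identifiable if and only if the experiment is informative and $|\alpha|=n$. Equivalently, the experiment is informative, $V=\mathbb R^n$, and $(C,A)$ is observable.

For informative experiments, the inequalities can be solved in closed form.

**Corollary 3.9 (Geometry of the design limit).** The set $[\theta]_{\mathcal E}$ has exactly $h+1$ irreducible components. Their dimensions are
$$n(n-p)+p(n-k-j)+(m+1)j,\qquad j=0,\dots,h.$$

To recover [1, Theorem 3.7], take $C=I$ and an informative input. Then $\mathcal N_1$ is spanned by the rows of $(sI-A,B)$ and the pairs $(c,0)$ with $cV=0$. So (4) becomes $\tilde A|_V=A|_V$ and $\tilde B=B$. Here $h=0$, and the single component has dimension $n(n-k)$.

**Tests from the Data.** No differentiation of measurements is needed. Let $Jf(t)=\int_0^tf$. Then $(a,b)\in\mathcal P_d$ lies in $\mathcal N_d$ exactly when
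$$\sum_la_lJ^{d-l}y-\sum_lb_lJ^{d-l}u$$
is a polynomial in $t$ of degree less than $d$. Hence $\mathcal N_d$ is the kernel of a Gram matrix of iterated integrals, with these polynomials projected out. Only $d\le n-p+1$ is needed.

## 4 Examples

### 4.1 A Component Created by a Ramp

**Setup.** Let $n=4$ and $y=(x_1,x_2)$, and consider
$$\dot x_1=x_2,\quad \dot x_2=x_3+(1+\varepsilon)u,\quad \dot x_3=x_4,\quad \dot x_4=0,\qquad x_0=(0,0,0,-\varepsilon).$$
The true system has $\varepsilon=0$. The ramp $u=t$ produces $y=(t^3/6,\,t^2/2)$ for every $\varepsilon$.

**Results.** The ramp has $\alpha=(1,1)$ and $\beta_1=\ell=3$. It is not informative for this sensor, although it satisfies the Gramian condition of [1]. Formulas (5) and (6) give the following.

| Type $\nu$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(1,3)$ |
|---|---|---|---|---|
| Dimension, informative input | 12 | 12 | 12 | 11 |
| Component, informative input | yes | yes | yes | no |
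| Dimension, ramp | 12 | 12 | 12 | 12 |
| Component, ramp | yes | yes | yes | yes |

The ramp creates a fourth component, on which $C\tilde B$ varies, without increasing the dimension of the consistent set. A count of degrees of freedom would miss this failure.

### 4.2 Many Components

**Setup.** Let $n\ge3$ and $\theta=0$, so that all $\alpha_i=0$. Take $u_j=t^{\beta_j-2}e^{jt}$, where the list $\beta$ contains each $q\in\{3,\dots,n\}$ exactly $\lfloor n/q\rfloor$ times. This uses $m\le n\ln n$ channels.

**Results.** The derivatives of the $u_j$ span independent spaces of dimensions $\beta_j-1$, so $\beta$ is the list of input indices. An admissible type has at most $\lfloor n/q\rfloor$ entries equal to $q$, so (6) always holds. Thus every partition with $p$ parts and sum at most $n$ gives a component, which is the largest number possible. For $n=2p$, these correspond to the partitions of $0,1,\dots,p$. By the Hardy–Ramanujan estimate there are $e^{\Theta(\sqrt n)}$ of them.

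## 5 Related Work

Describing exact models through the relations of the data is due to Willems [8] and Antoulas and Willems [9]. Formula (3) is the shift-and-cut state map [7]. Lemmas 3.2 and 3.3 adapt these tools to a fixed state dimension and sensor. With full-state data the consistent set is affine for every input, as used in [10].

The indices $\alpha$ and the bound $\ell$ are counterparts of the rank increments and the data-dependent lag bound of Camlibel and Rapisarda [5], and Theorem 3.8(iv) parallels their criterion. Wakaiki [11] gives an identification criterion for continuous-time autoregressive models. These criteria decide uniqueness, whereas Theorem 3.8(ii) and (iii) determine the geometry when uniqueness fails.

Yu et al. [4] introduced the minimal polynomial into sufficient PE conditions, and our upper bound uses their idea. The converse results in [12, 13] choose a system or an initial state that defeats a given input. Theorem 3.6 fixes both and constructs the input.

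The closest geometric result is that of Lin and Lysek [14], who classify the components of the locally free locus of Quot schemes on $\mathbb P^1$. A tuple $R$ can be viewed as a subsheaf of $\bigoplus_j\mathcal O_{\mathbb P^1}(-\gamma_j)$, and the two sums in (5) are the usual parameter count for such subsheaves. Our problem also involves quotients with torsion and unobservable states, and we do not use their classification. Nishiyama and Ohta [15] found the $n+1$ components of the variety of nilpotent systems with zero Markov parameters, a precursor of Corollary 3.9.

## 6 Discussion

The components of the consistent set and their dimensions depend on the experiment only through its $p+m$ indices. Hidden states can split the set into several families even under perfect excitation. Weak excitation can add further families that predict different responses to new inputs.

Our results concern exact, continuously recorded data. For a prescribed initial state with $Cx_0=0$ and $p<n$, restricting (4) still gives all consistent systems, but we do not classify the components of that slice.

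## A Proofs

We use the following standard facts.

- A distributional solution of $\dot z=Fz+Gu$ with $u\in L^2$ is absolutely continuous on $[0,T]$.
- If $(F,G)$ is controllable, no left eigenvector of $F$ annihilates $G$ (the PBH test). A realization with the same order and Markov parameters as a controllable, observable one is similar to it [16].
- If all nonempty fibers of a continuous semialgebraic map on $X$ have dimension $q$, its image has dimension $\dim X-q$. Taking the Zariski closure preserves the dimension of a semialgebraic set [17, §§2.8, 9.3].

**Proof (Lemma 3.2): Basis of relations.** The spaces $\Lambda_d=\operatorname{lc}_d(\mathcal N_d)$ increase with $d$, because $\operatorname{lc}_{d+1}(sr)=\operatorname{lc}_d(r)$. The projection of $\Lambda_d$ to the first $p$ coordinates is $\{c:cy^{(d)}\in Z_d\}$, of dimension $\#\{i:\alpha_i\le d\}$. The kernel of this projection is $\{c:cu^{(d-1)}\in Y_d\}$, or zero if $d=0$, and has dimension $\#\{j:\beta_j\le d\}$. Hence $\dim\Lambda_d=\#\{j:\gamma_j\le d\}$.

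Choose $g_j\in\mathcal N_{\gamma_j}$ whose leading coefficients form a basis adapted to this chain. Any $r\in\mathcal N_d$ is congruent modulo $\mathcal N_{d-1}$ to a unique linear combination of the $s^{d-\gamma_j}g_j$ with $\gamma_j\le d$. Induction from $\mathcal N_{-1}=0$ finishes the proof. ∎

**Proof (Lemma 3.3): Block form.**

**1. Trajectories of the observer form.** Consider (2) for any $R\in\prod_i\mathcal P_{\nu_i}$ with $H$ invertible. Eliminating the states shows that each trajectory $w'$ satisfies $r_i[w']=0$ for all $i$. Conversely, suppose these equations hold. The identity
$$[s^{-(l-1)}r_i]_+=s[s^{-l}r_i]_++(a_{i,l-1},b_{i,l-1})$$
shows that the signals (3), formed from $w'$, solve (2). So the trajectories of (2) are exactly the solutions of $R[w']=0$. By induction on $l$, the same identity shows that the signals (3) are absolutely continuous for every $r_i\in\mathcal N_{\nu_i}$. Thus $z_R(0)$ is defined and linear in $R$.

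By induction on $d$, the $d$-th observability space of (2) is spanned by the coordinates $z_{i,l}$ with $l>\nu_i-d$. Hence (2) is observable, and every triple (4) is consistent and has type $\nu$.

**2. Reduction to block form.** Let $\tilde\theta$ have type $\nu$, and let $K=\ker\mathcal O_n$ be its unobservable subspace. Write $v_{i,l}$ for the first $|\nu|$ columns of $S$. By inspection of (2), an invertible $S$ puts $(\tilde A,\tilde B,C)$ into the form (4), for some $R\in\prod_i\mathcal P_{\nu_i}$ with $H$ invertible, exactly when:

- the last $n-|\nu|$ columns form a basis of $K$;
- $v_{i,1}\in\ker\mathcal O_{\nu_i-1}$ and $v_{i,l}\in\tilde A^{l-1}v_{i,1}+K$;
- the $p$ vectors $C\tilde A^{\nu_i-1}v_{i,1}$ are independent.

In that case $R$ is determined by $S$. The last $p$ vectors are the columns of $H^{-1}$, the vectors $\tilde Av_{i,\nu_i}$ give the remaining coefficients of the $a_i$, and $S^{-1}\tilde B$ gives the $b_i$.

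Such an $S$ exists. Indeed, $C\tilde A^{d-1}\ker\mathcal O_{d-1}$ has dimension $\#\{i:\nu_i\ge d\}$, so we can choose $v_{p,1},\dots,v_{1,1}$ in turn to meet the third condition. To see that $S$ is invertible, suppose that a nontrivial combination of the $v_{i,l}$ lies in $K$. Let $q$ be the least value of $\nu_i-l$ occurring in it. Applying $C\tilde A^q$ contradicts the third condition.

If $\tilde\theta$ is consistent, Step 1 gives $R\in\mathcal R_\nu$. Observability of (2) then forces the upper part of $S^{-1}\tilde x_0$ to be $z_R(0)$.

**3. Nonemptiness.** By the proof of Lemma 3.2, the possible $i$-th rows of $H$ form nested spaces of dimensions $\#\{j:\alpha_j\le\nu_i\}$. Independent rows can be chosen exactly when the $i$-th dimension is at least $i$ for all $i$, that is, when $\nu_i\ge\alpha_i$. If also $|\nu|\le n$, a suitable $S$ exists, because $C$ and $[C_R\ \ 0]$ both have rank $p$. ∎

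**Proof (Theorem 3.5): The bridge and its converse.**

**(a) ⇒ (b).** Exactly $p$ of the $\gamma_j$ are at most $\ell$. Stack the corresponding $g_j$ as $(P,Q)$. By Lemma 3.2, every $R\in\mathcal R_\nu$ with $\nu$ admissible equals $(\Phi P,\Phi Q)$ for a square polynomial matrix $\Phi$. Since $H$ is invertible, $\det(\Phi P)\ne0$. The transfer function of (4) is therefore $(\Phi P)^{-1}\Phi Q=P^{-1}Q$. So all consistent systems have the same forced response to every input. Subtracting the forced response to $u$ from $y$ shows that their free responses agree as well.

**(b) ⇒ (c).** The responses to zero and constant inputs determine $CB$.

**(c) ⇒ (a).** Suppose $\beta_1\le\ell$. Then some $r=(a,b)\in\mathcal N_\ell$ has $a_\ell=0$ and $b_{\ell-1}\ne0$. Take an admissible $\nu$ with $\nu_p=\ell$, and take $R\in\mathcal R_\nu$. Adding $r$ to $r_p$ preserves $H$ and changes $C\tilde B=H^{-1}(b_{i,\nu_i-1})_i$. This contradicts (c). ∎

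**Proof (Theorem 3.6): Exact excitation order.** Bars denote objects of the reduced system. Restriction to $V$ and (1) give surjections
$$\mathcal O_d(A)/\mathcal O_{d-1}(A)\to\bar{\mathcal O}_d/\bar{\mathcal O}_{d-1}\to Y_d/Z_{d-1}.$$
So $\alpha_i\le\bar\alpha_i\le\nu_i$, where $\nu$ is the type of $\theta$. Consequently $h\ge0$, and $\ell\ge L\ge\bar\alpha_p$ for every input. Let $\mu$ be the minimal polynomial of $\bar A$. Then $M(s)=\mu(s)(sI-\bar A)^{-1}$ is a polynomial matrix of degree less than $\kappa$.

**1. Sufficiency.** Suppose $c\bar x+b(D)u=0$ with $\deg b<L$. Applying $\mu(D)$ gives $(cM\bar B+\mu b)(D)u=0$. PE of order $\kappa+L$ forces $cM\bar B+\mu b=0$. Comparing degrees gives $b=0$ and $cM\bar B=0$, so $c\bar A^l\bar B=0$ for all $l$. Then $0=c\bar x=ce^{\bar At}\bar x_0$, and controllability gives $c=0$.

Thus the components of $\bar x,u,\dots,u^{(L-1)}$ are independent. By (1), the second surjection above is bijective for $d\le L+1$, and $\dim Z_L/Y_L=m$. Hence $\alpha=\bar\alpha$ and $\beta_1>L=\ell$.

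**2. The exceptional case.** Let $m=L=1$, $\bar x_0=0$ and $u\ne0$. Every relation $c\bar x+bu=0$ has $b=0$. Otherwise $u$ would be a linear feedback started from the zero state, and would vanish. Differentiating $c\bar x=0$ gives another such relation, $c\bar A\bar x+c\bar Bu=0$. Inductively $c\bar A^l\bar B=0$ for all $l$, so $c=0$. We conclude as in Step 1.

**3. A noninformative input.** In the remaining cases, choose a row $c$ such that $c,c\bar A,\dots,c\bar A^{\kappa-1}$ are independent, and such that $c\bar x_0\ne0$ if $\bar x_0\ne0$. Both requirements define nonempty open sets.

Put $u_j=e^{jt^2}$ for $2\le j\le m$. The functions $e^{jt^2}$, $j\ge1$, and all their derivatives are linearly independent, since the $l$-th derivative is $e^{jt^2}$ times a polynomial of degree $l$. For $\tau>0$, define $u_1$ by coupling the system with
$$u_1^{(L-1)}+\tau u_1+u_2+c\bar x=0,\tag{7}$$
omitting $u_2$ if $m=1$. If $L\ge2$, prescribe $u_1^{(L-2)}(0)=1$ and let all lower derivatives vanish at $0$. The resulting input is smooth. Since $c\bar x\in Y_L$, equation (7) gives $\beta_1\le L\le\ell$. So this input is not informative.

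**4. Its excitation order.** We use operational calculus [18]. The operator $J$ is injective with spectral radius zero, so every nonzero polynomial in $J$ is injective. Therefore $L^2[0,T]$ embeds in a vector space over $\mathbb R(\sigma)$, where $\sigma=J^{-1}$. With $\delta=\sigma\cdot1$, smooth functions satisfy $\dot f=\sigma f-f(0)\delta$. Equation (7) says that the column $(u,\delta)$ is annihilated by
$$F(\sigma)=c(\sigma I-\bar A)^{-1}[\bar B\ \ \bar x_0]+\big[\sigma^{L-1}+\tau,\ 1,\ 0,\dots,0\ \big|\ -\mathbf 1_{L\ge2}\big],$$
where the entry $1$ is absent if $m=1$.

The elements $u_2,\dots,u_m,\delta$ are independent over $\mathbb R(\sigma)$. Otherwise, writing a dependence in powers of $J$ and differentiating repeatedly would contradict Step 3. So every row annihilating $(u,\delta)$ is a rational multiple of $F$.

We claim that, for suitable $\tau$, the polynomial row $\mu F$ has no complex zero. At a root $\lambda$ of $\mu$, its value is $c\mu_\lambda(\bar A)[\bar B\ \bar x_0]$, where $\mu_\lambda(s)=\mu(s)/(s-\lambda)$. By the choice of $c$, the row $c\mu_\lambda(\bar A)$ is nonzero. It is a left eigenvector, so the PBH test shows that the value is nonzero.

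For the other points, note that some entry of $F$ besides the first is a nonzero rational function independent of $\tau$. This is the second entry if $m\ge2$, and the last if $L\ge2$ or $\bar x_0\ne0$. It has finitely many zeros outside the spectrum of $\bar A$. Choose $\tau$ so that the first entry vanishes at none of them. This proves the claim.

Now suppose $b(D)u=0$ with $b\ne0$. Then $(b(\sigma),\psi(\sigma))$ annihilates $(u,\delta)$ for some polynomial $\psi$. Since the entries of $\mu F$ are coprime, this row is a nonzero polynomial multiple of $\mu F$. The first entry of $\mu F$ has degree $\kappa+L-1$, so $\deg b\ge\kappa+L-1$. Thus $u$ is PE of order $\kappa+L-1$. ∎

**Proof (Lemma 3.7): Rigidity.**

**1. Polynomial equations.** The trajectory of any triple satisfies $(I-J\tilde A)\tilde x=\tilde x_0+\tilde BJu$, and the operator $\det(I-J\tilde A)$ is injective. For $f\in L^2$, the equation $c\tilde x=f$ is therefore equivalent to
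$$c\operatorname{adj}(I-J\tilde A)(\tilde x_0+\tilde BJu)-\det(I-J\tilde A)f=0.\tag{8}$$
If $f$ ranges over a fixed finite-dimensional space, so does the left side. The left side is linear in $(c,f)$ and polynomial in $\tilde\theta$.

Taking for $(c,f)$ the rows of $C$ and the components of $y$ shows that $[\theta]_e$ is algebraic. Letting $(c,f)$ range over $\mathbb R^{1\times n}\times(Y_d\cap L^2)$ identifies $X_d$ with the kernel of a matrix that is polynomial in $\tilde\theta$. So upper bounds on $\dim X_d$ are open conditions, as are lower bounds on $\dim\mathcal O_d$.

**2. Rigid points are interior.** Let $\tilde\theta$ be rigid and put $o_d=\dim\mathcal O_d$. Take a consistent $\theta'$ in the neighborhood defined by $o'_d\ge o_d$ and $\dim X'_d\le\dim X_d$ for $d\le n+1$. We show by induction that $o'_d=o_d$. This is clear for $d=0,1$. If $d-1$ is an entry of $\nu$, then
$$o'_d\le\dim X'_d\le\dim X_d=o_d.$$
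Otherwise, concavity of $o'$ gives
$$o'_d\le2o'_{d-1}-o'_{d-2}=2o_{d-1}-o_{d-2}=o_d.$$
Hence $\theta'\in\Sigma_\nu$.

**3. Other points can be deformed.** Suppose $X_d\ne\mathcal O_d$ for some $d=\nu_i+1$. By (1), there are $c\notin\mathcal O_d$ and rows $b_l$ with
$$c\tilde x=\sum_{l=0}^{d-2}b_lu^{(l)}.$$
Right multiplication by $\tilde A$ maps $\mathcal O_{d-1}/\mathcal O_{d-2}$ to $\mathcal O_d/\mathcal O_{d-1}$, which has smaller dimension. So some $\eta\in\mathcal O_{d-1}\setminus\mathcal O_{d-2}$ has $\eta\tilde A\in\mathcal O_{d-1}$. Choose $v\in\ker\mathcal O_{d-2}$ with $\eta v=1$, and set
$$A_\varepsilon=\tilde A+\varepsilon vc,\qquad B_\varepsilon=\tilde B-\varepsilon\sum_{l=0}^{d-2}A_\varepsilon^lvb_l,\qquad x_\varepsilon=\tilde x+\varepsilon\sum_{l=1}^{d-2}\sum_{j=0}^{l-1}A_\varepsilon^{l-1-j}vb_lu^{(j)}.$$

The matrices $A_\varepsilon$ and $\tilde A$ act identically on $\mathcal O_{d-2}$, so $\mathcal O_j(A_\varepsilon)=\mathcal O_j$ for $j\le d-1$. In particular $CA_\varepsilon^jv=0$ for $j\le d-3$, which gives $Cx_\varepsilon=y$. Moreover,
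$$(D-A_\varepsilon)\tilde x=\tilde Bu-\varepsilon v\sum_lb_lu^{(l)},\qquad (D-A_\varepsilon)\sum_{j<l}A_\varepsilon^{l-1-j}D^j=D^l-A_\varepsilon^l.$$
Together these give $\dot x_\varepsilon=A_\varepsilon x_\varepsilon+B_\varepsilon u$.

Thus $x_\varepsilon$ is absolutely continuous for each $\varepsilon$. By interpolation, so are its coefficients as a polynomial in $\varepsilon$. Hence $(A_\varepsilon,B_\varepsilon,x_\varepsilon(0))$ is a polynomial curve in $[\theta]_e$ through $\tilde\theta$. For $\varepsilon\ne0$, the space $\mathcal O_d(A_\varepsilon)$ contains $\eta A_\varepsilon-\eta\tilde A=\varepsilon c$, so it equals $\mathcal O_d\oplus\mathbb Rc$. These points lie outside $\Sigma_\nu$, and therefore $\tilde\theta$ is not interior. ∎

The main theorem needs one more lemma. Write $\mathbb R[s]_{<c}$ for the polynomials of degree less than $c$.

**Lemma A.1 (Toeplitz surjectivity).** Let $(e_i)$ and $(c_j)$ be finite lists of positive integers. There is a polynomial matrix $\Phi$ with $\deg\Phi_{ij}\le e_i-c_j$ that maps $\bigoplus_j\mathbb R[s]_{<c_j}$ onto $\bigoplus_i\mathbb R[s]_{<e_i}$ if and only if
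$$\sum_{i:\,e_i\le q}e_i\le\sum_{j:\,c_j\le q}c_j\qquad\text{for every entry }q\text{ of }(e_i).$$

**Proof.** Target summands with $e_i\le q$ receive contributions only from source summands with $c_j\le q$. This proves necessity.

For sufficiency, sort both lists increasingly. Starting at $0$, lay out consecutive integer intervals $I_i$ of lengths $e_i$. Again starting at $0$, lay out consecutive intervals $I'_j$ of lengths $c_j$. The inequalities imply that the $I'_j$ cover the $I_i$, and that $c_j\le e_i$ whenever $I'_j$ meets $I_i$. In particular, each $I'_j$ meets at most two of the $I_i$. Label the monomials of the $i$-th target summand, in increasing degree, as $\mathbf e_q$ with $q\in I_i$.

If $I'_j$ meets only $I_i$, choose a monomial $\Phi_{ij}$ whose image contains all $\mathbf e_q$ with $q\in I'_j\cap I_i$. Call these points *inner*.

If $I'_j$ meets $I_i$ and $I_{i+1}$, put $\Phi_{ij}=s^{e_i-c_j}$ and $\Phi_{i+1,j}=1$. Call the points of $I'_j\cap I_i$ *left*, and those of $I'_j\cap I_{i+1}$ *right*. Set all remaining entries of $\Phi$ to zero.

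The image contains $\mathbf e_q$ for every inner point. For a left point $q\in I'_j\cap I_i$, it contains $\mathbf e_q+\mathbf e_{q+c_j}$. Here $q+c_j\in I_{i+1}\setminus I'_j$, so $q+c_j$ is inner or left. Descending induction on $q$ puts all left basis vectors in the image.

For a right point $q\in I'_j\cap I_{i+1}$, the image contains $\mathbf e_q+\mathbf e_{q-c_j}$. Here $q-c_j\in I_i\setminus I'_j$ is inner or right. Ascending induction finishes the proof. ∎

**Proof (Theorem 3.8): Experiment-conditional identifiability.**

**(i)** The trajectories of (4) are the solutions of $R[w']=0$, and all rows of $R$ lie in $\mathcal N_\ell$. Conversely, for an admissible $\nu$ with $\nu_p=\ell$, the last rows of elements of $\mathcal R_\nu$ contain a nonempty open subset of $\mathcal N_\ell$, and so span it. The common trajectories are therefore those annihilated by $\mathcal N_\ell$. Now apply Lemma 3.2.

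**(ii)** The decomposition is Lemma 3.3. Put $n'=n-|\nu|$ and write $S=C^\dagger[C_R\ \ 0]+S'$ with $CS'=0$. The parameters $(R,S',\Theta,\Psi,B',z'_0)$ range over a nonempty open subset of a vector space of dimension
$$\sum_{i,j}(\nu_i-\gamma_j+1)_++n(n-p)+n'(n+m+1).$$
The map (4) is rational without poles on this set, so its image $\Sigma_\nu$ is irreducible.

The fiber over $\tilde\theta$ is identified with the set of matrices $S$ in Step 2 of the proof of Lemma 3.3. This is a nonempty open subset of a vector space of dimension
$$nn'+\sum_i\dim(\ker\mathcal O_{\nu_i-1}/K)=nn'+\sum_{i,i'}(\nu_{i'}-\nu_i+1)_+.$$
Subtracting gives (5).

**(iii) 1. Reduction to rigid points.** By (ii), every component is some $\overline{\Sigma_\nu}$. Each $\Sigma_\nu$ is locally closed, being defined by rank conditions. If its closure is a component, deleting the other components from $\Sigma_\nu$ leaves a nonempty open subset of $[\theta]_e$.

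Conversely, a nonempty open subset of $[\theta]_e$ inside $\Sigma_\nu$ is dense in any component containing $\Sigma_\nu$. So $\overline{\Sigma_\nu}$ is that component. Different types give different components, since these open subsets are disjoint. By Lemma 3.7, it remains to prove that $\Sigma_\nu$ contains a rigid point exactly when (6) holds.

**2. Independent signals.** Fix $d\ge1$ and put $\zeta_{j,l}=[s^{-l}g_j]_+[w]$. This is zero for $l\le0$ and lies in $Y_d$ for $l>\gamma_j-d$. We claim that the $\zeta_{j,l}$ with $1\le l\le\gamma_j-d$ and $\gamma_j$ finite are independent modulo $Y_d$.

Since $Y_d=\mathcal P_{d-1}[w]$, a dependence would put a nontrivial combination of the corresponding $[s^{-l}g_j]_+$ into $\mathcal P_{d-1}+\bigcup_q\mathcal N_q$. Expanding the relation term by Lemma 3.2, we obtain Laurent polynomials $f_j$ with
$$\Big[\sum_jf_jg_j\Big]_+\in\mathcal P_{d-1},\qquad d':=\max_j(\deg f_j+\gamma_j)\ge d.$$
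The coefficient $\operatorname{lc}_{d'}$ of this sum is a nontrivial combination of the leading coefficients of the $g_j$, so it is nonzero. Truncation does not affect it, because $d'\ge1$. This contradiction proves the claim.

**3. The Toeplitz matrix.** Take a system (4) with state $S(z_R,z')$, and write $r_i=\sum_j\Phi_{ij}g_j$ with $\deg\Phi_{ij}\le\nu_i-\gamma_j$. The space $\mathcal O_d$ is spanned by the coordinates $z_{i,l}$ with $l>\nu_i-d$. Hence $X_d=\mathcal O_d$ exactly when the signals $z_{i,l}$ with $1\le l\le\nu_i-d$, together with the components of $z'$, are independent modulo $Y_d$. By (3),
$$z_{i,l}\equiv\sum_j\sum_{l'=1}^{\gamma_j-d}(\Phi_{ij})_{l-l'}\,\zeta_{j,l'}\pmod{Y_d}.$$
The coefficients form the matrix, in monomial bases, of
$$\Phi:\ \bigoplus_{\gamma_j<\infty}\mathbb R[s]_{<\gamma_j-d}\longrightarrow\bigoplus_i\mathbb R[s]_{<\nu_i-d}.\tag{9}$$
By Step 2, these $z_{i,l}$ are independent modulo $Y_d$ exactly when (9) is onto. At a rigid point this holds for every $d=\nu_i+1$. Lemma A.1, applied to the nonzero summands, then gives (6).

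**4. Existence of a rigid point.** Assume (6). For each $d=\nu_i+1$, Lemma A.1 shows that (9) is onto for $R$ in a nonempty open subset of the vector space $\prod_i\mathcal N_{\nu_i}$. Choose $R\in\mathcal R_\nu$ in all these subsets.

The space $Y_{n+1}$ is finite-dimensional and contains every $z_{i,l}$. So we can choose $n'$ real exponentials that are independent modulo $Y_{n+1}$. Realize them as the components of $z'$ by taking $\Theta=0$, $B'=0$, $\Psi$ diagonal and $z'_0=(1,\dots,1)^\top$. By Step 3, the resulting system is rigid.

**(iv)** Put $\rho_d=\#\{i:\nu_i\ge d\}$ and $\pi_d=\#\{i:\alpha_i\ge d\}$. Since $(a-b+1)_+$ counts the integers $d$ with $b\le d\le a$, formula (5) becomes
$$\Delta(\nu)-n(n-p)=(m+1)(n-|\nu|)+\sum_{i,j}(\nu_i-\beta_j+1)_++\sum_{d\ge1}\rho_{d-1}(\rho_d-\pi_d).\tag{10}$$
For admissible $\nu$, every term on the right is nonnegative.

If $[\theta]_e$ is one orbit, then $C\tilde B$ is constant on it, so the experiment is informative by Theorem 3.5. The orbit has dimension at most $\dim\mathcal G=n(n-p)$. So (10) forces $|\nu|=n$ and $\nu=\alpha$ for the type $\nu$ of $\theta$.

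Next, $|\alpha|=n$ implies $k=n$, because $|\alpha|\le|\bar\alpha|=k$. The equality $k=n$ says that $V=\mathbb R^n$ and $(C,A)$ is observable.

Finally, suppose that the experiment is informative and $k=n$. By Theorem 3.5, each consistent $(\tilde A,[\tilde B\ \tilde x_0],C)$ has the Markov parameters of the controllable, observable realization $(A,[B\ x_0],C)$. The two are therefore similar, and the similarity lies in $\mathcal G$. ∎

**Proof (Corollary 3.9): Geometry of the design limit.** Use the input $u_j=e^{jt^2}$, which is PE of every order. By Theorems 3.5 and 3.6, we have $[\theta]_e=[\theta]_{\mathcal E}$ and $\alpha=\bar\alpha$. Since $\beta_1>\ell$, the input indices contribute to neither (6) nor (10).

Because $\nu_l\ge\alpha_l$, inequality (6) with $i=1$ and $i'=p$ forces $\nu_l=\alpha_l$ whenever $\nu_l\ge\nu_1+2$. Conversely, this property implies all of (6), since each nonzero term on the left then also occurs on the right. With $c=\nu_1$, it reads
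$$\rho_d=p\ \ (d\le c),\qquad \pi_{c+1}\le\rho_{c+1}<p,\qquad \rho_d=\pi_d\ \ (d\ge c+2).$$

Let $N(c)=\sum_i\max(\alpha_i,c)$. As $\rho_{c+1}$ varies, $|\nu|$ takes each integer value in $[N(c),N(c+1))$ once. For $c\ge1$, these intervals partition $[n-h,\infty)$. So there is exactly one component with $|\nu|=n-j$ for each $j=0,\dots,h$.

For this type, $\rho_d\ne\pi_d$ implies $\rho_{d-1}=p$. The last sum in (10) therefore equals $p(|\nu|-|\alpha|)=p(n-j-k)$, which gives the stated dimension. ∎
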